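# Low-Degree and Unique Games Lower Bounds for Sorting Noisy Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Makarychev, Makarychev and Vijayaraghavan gave an algorithm for Minimum Feedback Arc Set in the Random Edge Flipping model with cost $(1+\delta)\,\mathrm{OPT}+O_\delta(n\operatorname{polylog}n)$. We ask how far the additive term can be reduced at a fixed noise rate $\varepsilon<1/2$.

We show that their relaxation achieves additive term $\delta^{-1}n\operatorname{polylog}n$, and that the exponent of $\delta$ is optimal in the low-degree polynomial model. For every $\gamma>0$, and for $\delta$ between $n^{-c}$ and a small constant, additive term $n/\delta^{1-\gamma}$ would solve a testing problem on which polynomials of degree $\log^A n$ fail. Here $A$ is any constant, and $c>0$ depends on $\gamma$ and $A$. In this model, then, removing the factor $1+\delta$ costs $n^{1+\Omega(1)}$ additively, although the optimal ordering is within $O(n)$ edges of the planted one. This holds even when the flip probabilities differ by only $n^{-\Omega(1)}$.

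We also consider the adversary who may add forward edges after seeing the noise. Assuming the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time algorithm achieves cost $O(\mathrm{OPT}+n)$ against her.

**Keywords:** Minimum Feedback Arc Set, semi-random model, low-degree polynomials, hardness of approximation

## 1. INTRODUCTION

A directed graph records the outcomes of some pairwise comparisons. The Minimum Feedback Arc Set problem (FAS) asks for a ranking that contradicts as few of them as possible.

**Definition 1.1** *Let $G$ be a directed graph with $n$ vertices and $m$ edges, and let $\sigma$ be an ordering of its vertices. An edge $(u,v)$ is forward if $\sigma(u)<\sigma(v)$, and backward otherwise. We write $\operatorname{cost}(\sigma)$ for the number of backward edges and $\mathrm{OPT}$ for the minimum cost. We write $\operatorname{dist}(\sigma,\pi)$ for the number of edges whose endpoints $\sigma$ and $\pi$ order differently.*

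In the worst case, FAS has an $O(\log n\log\log n)$ approximation [Sey95, ENSS98]. Constant factors were ruled out under the Unique Games Conjecture (UGC) [GMR08], and a recent preprint proves NP-hardness for the equivalent vertex problem [Ope26].

Makarychev, Makarychev and Vijayaraghavan [MMV13] showed that random noise makes the problem much easier. If the edges of an arbitrary acyclic graph are flipped at random, and an adversary then corrects some of them, their algorithm finds an ordering of cost $(1+\delta)\mathrm{OPT}+O_\delta(n\operatorname{polylog}n)$. On tournaments with uniform noise, neither loss is needed [BM08].

**Question 1** *On general graphs, can the factor $1+\delta$ be removed? Can the additive term be made linear?*

### 1.1 Semi-random Models

Throughout, $\varepsilon\in(0,1/2)$ is fixed, and hidden constants may depend on it. "W.h.p." means with probability $1-o(1)$.

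**Definition 1.2 (Random Edge Flipping [MMV13])** *The adversary picks a planted ordering $\pi$ and a set $E_0$ of forward edges. Nature puts each edge of $E_0$ into a set $E_R$ independently with probability $\varepsilon$.*

1. *In the **basic model**, the adversary obtains $G$ from $E_0$ by reversing any subset of $E_R$.*
2. *In the **general model**, she outputs any graph $G\supseteq E_0\setminus E_R$ whose backward edges are all reversals of edges in $E_R$.*

These are Definitions 1.3 and 2.1 of [MMV13], whose algorithm works in the general model. In the basic model, the adversary can in particular flip each edge independently with its own probability $\varepsilon_e\le\varepsilon$, chosen in advance. We call such an adversary *oblivious*.

### 1.2 Our Results

We first determine what is achievable. Tracking $\delta$ through the proof in [MMV13] gives an additive term proportional to $\delta^{-5}$.

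**Informal Theorem 1** *In the general model, w.h.p. every optimal ordering is at distance $O(n)$ from $\pi$. A polynomial-time algorithm w.h.p. finds an ordering at distance $\sqrt{nm}\operatorname{polylog}n$ from $\pi$, with cost at most $(1+\delta)\mathrm{OPT}+\delta^{-1}n\operatorname{polylog}n$ for all $\delta\in(0,1]$.*

See Theorem 2.1. Our main result is that low-degree polynomials cannot improve these exponents.

**Informal Theorem 2** *For all $\gamma\in(0,1)$ and $A\ge1$ there are $c,\delta_0>0$ such that the following holds against oblivious adversaries. For $n^{-c}\le\delta\le\delta_0$, achieving cost $(1+\delta)\mathrm{OPT}+n/\delta^{1-\gamma}$ distinguishes two distributions that no polynomial of degree $\log^An$ separates. On one of them, any given estimator of that degree for the true edge directions has squared error at least $n(\bar m/n)^{1/(2+\gamma)}$, where $\bar m$ bounds the number of edges w.h.p.*

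The formal statements are Theorem 3.1 and Corollaries 3.2 and 3.3. The degree is measured only in the edge directions, so the polynomials may depend arbitrarily on the undirected graph.

Our second lower bound concerns all polynomial-time algorithms. It shows that the additive term in Theorem 2.2 of [MMV13] must be superlinear, even if $1+\delta$ is replaced by a large constant.

**Informal Theorem 3** *Assume the UGC and $\mathrm{NP}\neq\mathrm{RP}$. In the general model, no randomized polynomial-time algorithm achieves cost $O(\mathrm{OPT}+n)$.*

See Theorem 5.1.

Informal Theorem 2 is unconditional, but it concerns a restricted model of computation. Low-degree bounds are a standard form of evidence for hardness [HS17, KWB19, SW22], but they do not imply hardness in general [BHJK25, Mao26, JV26]. We do not derive this bound from a standard complexity assumption. Also, $c$ is small, so for purely additive error a gap remains between $n^{1+\Omega(1)}$ and $n^{3/2}\operatorname{polylog}n$.

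### 1.3 Related Work

Noisy sorting with complete or randomly sampled comparisons is studied in [BM08, MWR18]. Low-degree lower bounds are known for seriation [EGV25] and for finding a ranked community [KSWY24]. In the latter problem, comparisons outside the community carry no information, whereas here every comparison is correct with probability at least $1-\varepsilon$.

An oblivious adversary produces what learning theory calls Massart noise. The closest lower bounds we know are statistical query bounds for halfspaces: superpolynomial hardness under Massart noise [DK22], and a quadratic dependence on the inverse excess error under uniform noise [DDK+23]. Those constructions choose their example vectors freely. An ordering is a halfspace on the vectors $e_u-e_v$ only, so they do not apply. Moitra, Perry and Wein [MPW16] showed that a helpful adversary can make community detection harder.

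### 1.4 Techniques

Take a bipartite graph of average degree about $K^2$, with a default ordering that puts one side first. We want to hide an ordering that inverts about $K$ edges per vertex. Inverted edges look like noise, and the adversary cancels their effect on vertex degrees. What remains is a rank-one signal on a hidden subgraph. Low-degree polynomials miss it if there are superpolynomially many candidate subgraphs and any two intersect in a subcritical graph.

Random subgraphs would intersect in this way, but an ordering cannot invert a random subgraph. We therefore place the vertices in Gaussian space of dimension $\Theta(\log n)$ and join correlated points. A candidate consists of the edges along which a polynomial $H$ drops unusually steeply. Such edges can be inverted together by sorting on $H$, with one side shifted.

Linear functions give a geometry like that of Ruzsa–Szemerédi graphs [FLN+02, AMS12], but they yield only polynomially many different candidates. We use $p$-spin Hamiltonians, which yield $\exp(\Omega(\log^pn))$. We control their intersections with Davies' method for heat kernels [Dav87] and the logarithmic Sobolev inequality [Gro75]. The final subgraph count follows the usual analysis of block models [HS17].

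## 2. UPPER BOUNDS

Let $\alpha=O(\log n\log\log n)$ be the ratio of Seymour's algorithm [Sey95, ENSS98].

**Theorem 2.1** *In the general model, w.h.p. the following hold for every choice of $G$.*

1. *There are constants $c_\varepsilon,C_\varepsilon>0$ such that every ordering $\sigma$ satisfies*
$$\operatorname{cost}(\sigma)\ge\operatorname{cost}(\pi)+c_\varepsilon\operatorname{dist}(\sigma,\pi)-C_\varepsilon n .$$
2. *A polynomial-time algorithm finds $\sigma$ with $\operatorname{dist}(\sigma,\pi)=O\big(\alpha\sqrt{n\operatorname{cost}(\pi)\log^3n}\big)$. For all $\delta\in(0,1]$,*
$$\operatorname{cost}(\sigma)\le(1+\delta)\mathrm{OPT}+O(\delta^{-1}\alpha^2n\log^3n).$$

**SDP Relaxation.** We use the relaxation of [MMV13]. It has vectors $L(u),R(u)$ of squared length $\lceil\log_2n\rceil$. For $u\ne v$, the numbers $z_{uv}=\langle L(u),R(v)\rangle$ must lie in $[0,1]$ and satisfy $z_{uv}+z_{vu}=1$. It minimizes the sum of $z_{uv}$ over the edges of $G$. We need two results from that paper.

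- **Lemma 2.5 of [MMV13].** The SDP value is at most $\mathrm{OPT}$.
- **Lemma 2.7 of [MMV13].** For each $\eta\in(0,1)$ there is a family $\mathcal W_\eta$ of $\exp(O(\eta^{-2}n\log^3n))$ matrices, independent of $E_R$, with the following property. For every feasible $z$, some $W\in\mathcal W_\eta$ satisfies $W_e\le z_e\le W_e+\eta$ for all $e\in E_0$.

**Algorithm.** Solve the SDP. Reverse every edge $(u,v)$ with $z_{uv}>1/2$. Run Seymour's algorithm on the resulting multigraph $G'$.

**Analysis.** Put $r=1/(2-2\varepsilon)<1$. For a fixed $X\subseteq E_0$, the quantity $|X\cap E_R|-r|X\setminus E_R|$ is a sum of independent bounded variables of mean $\varepsilon-1/2$. By Hoeffding's inequality, there is a constant $\mu>0$ such that for all $s\ge0$,
$$\Pr\big(|X\cap E_R|>r|X\setminus E_R|+s\big)\le e^{-\mu(s+|X|)}.\tag{1}$$

*Part 1.* Let $X_\sigma$ be the set of edges of $E_0$ that are backward under $\sigma$. An acyclic orientation is determined by its out-degrees: two orientations with equal out-degrees differ on a union of directed cycles. Hence $X_\sigma$ is determined by the multisets of its heads and its tails. The number of sets $X_\sigma$ of size $j$ is therefore at most
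$$\binom{n+j-1}{j}^2\le e^{\mu j/2}(1-e^{-\mu/4})^{-2n}.$$
By (1), with probability at least $1-e^{-n}$, every $\sigma$ satisfies $|X_\sigma\cap E_R|\le r|X_\sigma\setminus E_R|+O(n)$.

Suppose that passing from $\pi$ to $\sigma$ makes $i$ backward edges of $G$ forward and $j$ forward edges backward. Then $i\le|X_\sigma\cap E_R|$ and $j\ge|X_\sigma\setminus E_R|$, so $i\le rj+O(n)$. The cost changes by $j-i$ and the distance is $i+j$. This proves Part 1 with $c_\varepsilon=(1-r)/(1+r)$.

*Part 2.* Let $F$ be the set of forward edges of $G$ under $\pi$, and let $B\subseteq E_R$ consist of the reversals of the backward edges. Let $Z_F$ and $Z_B$ be the sums of $z_e$ over these sets. The SDP value is $Z_F+|B|-Z_B\le|B|$, so $Z_F\le Z_B$.

Given $\xi\in(0,1]$, let $\eta$ be the largest power of $2$ not exceeding $(1-\sqrt r)\xi$. Take $W\in\mathcal W_\eta$ approximating $z$, and put $X=\{e\in E_0:W_e\ge\sqrt r\,\xi\}$. Within $E_0$,
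$$\{e:z_e\ge\xi\}\subseteq X\subseteq\{e:z_e\ge\sqrt r\,\xi\}.$$
For each $\eta$ there are at most $n^2|\mathcal W_\eta|$ possible sets $X$. Apply (1) and take a union bound over these sets and over $\eta$. W.h.p., for all $\xi$,
$$|\{e\in B:z_e\ge\xi\}|\le r\,|\{e\in F:z_e\ge\sqrt r\,\xi\}|+O(\xi^{-2}n\log^3n).$$
Integrating over $\xi\ge\xi_0$ gives, for every $\xi_0>0$,
$$Z_B\le\xi_0|B|+\sqrt r\,Z_F+O(\xi_0^{-1}n\log^3n).$$
Since $Z_F\le Z_B$, optimizing $\xi_0$ yields $Z_F+Z_B=O(\sqrt{n|B|\log^3n})$.

In $G'$, the ordering $\pi$ has cost at most $2(Z_F+Z_B)$, and $\sigma$ has cost at most $\alpha$ times that. Every edge on which they disagree is backward in $G'$ for one of them. This proves the distance bound.

Finally, $\operatorname{cost}(\sigma)\le|B|+\operatorname{dist}(\sigma,\pi)$, and $|B|\le\mathrm{OPT}+O(n)$ by Part 1. The cost bound follows from the AM–GM inequality. ∎

## 3. THE LOW-DEGREE LOWER BOUND

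Let $n$ be even, and split the vertices into halves $V_1,V_2$. Fix an ordering $\sigma_0$ that puts $V_1$ first. Our instances orient a random bipartite graph $\Gamma$ between $V_1$ and $V_2$. For $e\in\Gamma$, let $y_e=1$ if $e$ points from $V_2$ to $V_1$, and $y_e=0$ otherwise.

Let $\omega$ denote the *public data*, which consist of $\Gamma$ and the vertex positions used to generate it. A *statistic of degree $D$* is a square-integrable function $\Phi(\omega,y)$ that, for each $\omega$, is a polynomial of degree at most $D$ in $y$.

**Theorem 3.1** *Fix $\gamma\in(0,1)$ and an integer $A\ge1$. There are $c,K_0>0$ such that for every $K\in[K_0,n^c]$ there are distributions $\mathbb Q$ and $\mathbb P$ on instances of the basic model with the following properties.*

1. *Both have oblivious adversaries, with all flip probabilities in $[\varepsilon-K^{-\gamma/100},\varepsilon]$. The public data have the same law under both, and $m\le nK^{2+\gamma}$ w.h.p.*
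2. *Under $\mathbb Q$, the planted ordering is $\sigma_0$. Under $\mathbb P$, w.h.p. $\operatorname{cost}(\pi)\le\operatorname{cost}(\sigma_0)-Kn$.*
3. *Uniformly over statistics $\Phi$ of degree $D=\lfloor\log^An\rfloor+1$,*
$$|\mathbb E_{\mathbb P}\Phi-\mathbb E_{\mathbb Q}\Phi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\Phi}.$$

**Corollary 3.2** *There is $\delta_0>0$ such that the following holds for $n^{-c}\le\delta\le\delta_0$ and $K=(4\delta)^{-1/(1+\gamma)}$. Suppose an algorithm w.h.p. achieves cost $(1+\delta)\mathrm{OPT}+n/\delta^{1-\gamma}$ against oblivious adversaries. Then one call to it distinguishes $\mathbb P$ from $\mathbb Q$ with error $o(1)$.*

PROOF. Accept if the output has cost at most $\operatorname{cost}(\sigma_0)-Kn/2$. Under $\mathbb Q$, w.h.p. no such ordering exists, by Theorem 2.1(1). Under $\mathbb P$, w.h.p. $\delta\,\mathrm{OPT}\le\delta m\le Kn/4$. Also $\delta^{\gamma-1}\le4K^{1-\gamma^2}\le K/4$. So the test accepts w.h.p. ∎

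For $K=n^c$, the same test works with any algorithm of cost $\mathrm{OPT}+n^{1+c}/2$.

Let $\iota_e$ indicate that $\pi$ puts the $V_2$-endpoint of $e$ first. We call such edges *inverted*.

**Corollary 3.3** *For large $n$, any statistics $(\hat\iota_e)_{e\in\Gamma}$ of degree $\lfloor\log^An\rfloor$ satisfy $\mathbb E\sum_e(\hat\iota_e-\iota_e)^2\ge Kn$ under at least one of $\mathbb P$ and $\mathbb Q$.*

In contrast, the proof of Theorem 2.1(1) shows that an optimal ordering has expected error $O(n)$ under both. We prove Corollary 3.3 in Section 3.4.

### 3.1 Steep Pairs

Set
$$h=\gamma/50,\qquad\beta=h^2/10,\qquad p=A+2,\qquad t=\beta/(4p).$$
We work in $L^2$ of the standard Gaussian measure on $\mathbb R^d$. Let $\mathcal B$ be the ball of radius $2\sqrt d$ about the origin.

A *correlated pair* is $(\theta,\theta')$ with $\theta'=e^{-t}\theta+\sqrt{1-e^{-2t}}\,g$, where $\theta$ and $g$ are independent standard Gaussian vectors. Its density relative to an independent pair is
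$$M(\theta,\theta')=(1-e^{-2t})^{-d/2}\exp\Big(\frac{|\theta'|^2}{2}-\frac{|\theta'-e^{-t}\theta|^2}{2(1-e^{-2t})}\Big).$$
This is the symmetric kernel of the Ornstein–Uhlenbeck operator $P_t$. It is at most $e^{O(d)}$ on $\mathcal B\times\mathcal B$.

The construction rests on the following lemma, which we prove in Section 4.

**Lemma 3.4** *There are $k_0$ and $c_1\in(0,1/100]$ such that the following holds for all large multiples $d$ of $p$ and all $k\in[k_0,c_1d]$. Put $\tau=2(1-h)k$. There are functions $(f_x)_{x\in\mathcal X}$ on $\mathbb R^d$, with $|\mathcal X|\ge\exp(\Omega(d^p))$, such that the sets*
$$S_x=\{(\theta,\theta')\in\mathcal B\times\mathcal B:f_x(\theta)-f_x(\theta')>\tau\}$$
*have two properties.*

1. *A correlated pair lies in $S_x$ with probability at least $e^{-(1+3h)k}$.*
2. *For $x\ne x'$, the operator with kernel $M\cdot\mathbf 1_{S_x\cap S_{x'}}$ has norm at most $e^{-2(1-3h)k}$.*

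Thus, even in operator norm, two of these sets intersect almost as little as independent sets of density $e^{-k}$ would.

### 3.2 The Construction

Define $k$ by $K=e^{(1-16h)k}$, and put
$$\Delta=e^{2(1-4h)k},\qquad b=e^{-hk},\qquad\rho=\varepsilon-b,\qquad w=M\cdot\mathbf 1_{\mathcal B\times\mathcal B}.$$
There is a constant $C_1>0$ such that $\Lambda:=e^{C_1d}\ge(2\Delta/\varepsilon)\sup w$ whenever $k\le d$. Put $\ell_0=\lceil3C_1d/(hk)\rceil+2$. Then $\Delta^{\ell_0}\le e^{6C_1d/h+6d}$.

Take $d=p\lfloor c_0\log n\rfloor$, with the constant $c_0>0$ small enough that
$$\Lambda\le n^{1/20}\qquad\text{and}\qquad\Delta^{\ell_0}\le n^{1/20}.$$
Choose $c$ so that $K\le n^c$ implies $k\le c_1d$. We take $K_0$ large enough that $k\ge k_0$, that $2b\le\min(\varepsilon/2,K^{-\gamma/100})$, and that $e^{hk}$ absorbs the constants below.

**The graph.** Give each vertex $v$ an independent standard Gaussian position $\theta_v$. Form $\Gamma^+$ by joining each $u\in V_1$ and $v\in V_2$ independently with probability $\Delta w(\theta_u,\theta_v)/n$. Obtain $\Gamma$ by deleting every edge that lies on a cycle of length at most $\ell_0$.

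**The distribution $\mathbb Q$.** The $y_e$ are independent with mean $\rho$, and $\pi=\sigma_0$.

**The distribution $\mathbb P$.** Choose $x\in\mathcal X$ uniformly. Call an edge $uv$, with $u\in V_1$, *steep* if $(\theta_u,\theta_v)\in S_x$. Make each vertex *active* independently with probability $a=b/(1+b)$. Put $s_v=1$ if $v$ is active and $s_v=-b$ otherwise, so that $\mathbb Es_v=0$. Given these choices, the $y_e$ are independent, with
$$\Pr(y_{uv}=1)=\rho+(1-2\rho)\,s_us_v\,\mathbf 1(uv\text{ is steep}).\tag{2}$$

The ordering $\pi$ sorts the vertices by the following values, with $V_1$ first in case of ties.

| | active | inactive |
|---|---|---|
| $u\in V_1$ | $f_x(\theta_u)-\tau$ | $-\infty$ |
| $v\in V_2$ | $f_x(\theta_v)$ | $+\infty$ |

### 3.3 Proof of Theorem 3.1

**I. Flip probabilities.** Under $\mathbb P$, an edge is inverted exactly when it is steep and both endpoints are active. By (2), such an edge has $y_e=1$ with probability $1-\rho$, so its flip probability is $\rho$. Every other edge has flip probability $\Pr(y_e=1)\in[\rho-b,\rho+b^2]$. All these numbers lie in $[\varepsilon-2b,\varepsilon]$.

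**II. Edge counts.** The kernel $w$ integrates to at most $1$ in each argument. Hence $\Gamma^+$ has at most $\Lambda\Delta^{\ell-1}$ cycles of length $\ell$ in expectation. The expected number of deleted edges is at most $\ell_0^2\Lambda\Delta^{\ell_0}=o(n)$.

Fix $x$. The expected size of $\Gamma^+$ is at most $n\Delta/4$. By Lemma 3.4(1), its expected number of steep edges is at least $ne^{(1-11h)k}/4$. Extend (2) to $\Gamma^+$. The gain $\operatorname{cost}(\sigma_0)-\operatorname{cost}(\pi)=\sum_e\iota_e(2y_e-1)$ on $\Gamma^+$ then has mean at least
$$(1-2\rho)\,a^2\,ne^{(1-11h)k}/4\ \ge\ (1-2\varepsilon)\,ne^{(1-13h)k}/16\ \ge\ 2Kn.$$

Both the size and the gain are sums over pairs of vertices. The terms are bounded by $1$, and terms for disjoint pairs are independent. Given the vertex data, all terms are independent, and each is nonzero with probability at most $\Lambda/n$. So both variances are $O(n\Lambda^2)=o(n^2)$.

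Parts 1 and 2 now follow from Chebyshev's and Markov's inequalities, since $\Delta\le K^{2/(1-16h)}\le K^{2+\gamma}$.

**III. Reduction to a subgraph count.** For $F\subseteq\Gamma$, let
$$\chi_F=\prod_{e\in F}\frac{y_e-\rho}{\sqrt{\rho(1-\rho)}}.$$
Given $\omega$, these functions form an orthonormal basis under $\mathbb Q$. Expand $\Phi$ in this basis. The constant term has the same mean under $\mathbb P$ and $\mathbb Q$. The expected sum of squares of the other coefficients is at most $\operatorname{Var}_{\mathbb Q}\Phi$. By Cauchy–Schwarz, it suffices to show that
$$\Sigma:=\mathbb E_\omega\sum_{F\subseteq\Gamma,\ 1\le|F|\le D}\mathbb E_{\mathbb P}[\chi_F\mid\omega]^2=o(1).$$
By (2),
$$\mathbb E_{\mathbb P}[\chi_F\mid\omega]=\Big(\frac{1-2\rho}{\sqrt{\rho(1-\rho)}}\Big)^{|F|}\Pr_x(\text{all edges of }F\text{ are steep})\prod_v\mathbb E\,s_v^{\deg_F(v)}.$$
The last product vanishes if $F$ has a vertex of degree one, and it is at most $1$ in absolute value otherwise. Also $(1-2\rho)^2/(\rho(1-\rho))\le2/\varepsilon$.

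Call a nonempty set $F\subseteq V_1\times V_2$ *admissible* if it has at most $D$ edges, no vertex of degree one, and no cycle of length at most $\ell_0$. Writing the squared probability with independent $x,x'$ gives
$$\Sigma\le\mathbb E_{x,x'}\sum_{F\text{ admissible}}\operatorname{wt}(F),$$
where
$$\operatorname{wt}(F)=(2/\varepsilon)^{|F|}\Pr\big(F\subseteq\Gamma^+,\text{ and all its edges are steep for both }x\text{ and }x'\big).$$
The case $x=x'$ contributes at most $n^{3D}/|\mathcal X|$. This is $o(1)$, because $D\log n=O(\log^{A+1}n)$ and $\log|\mathcal X|=\Omega(\log^{A+2}n)$.

**IV. The count for $x\neq x'$.** Let $T=(2\Delta/\varepsilon)\,w\,\mathbf 1_{S_x\cap S_{x'}}$. Then
$$\operatorname{wt}(F)=n^{-|F|}\,\mathbb E\prod_{uv\in F}T(\theta_u,\theta_v).$$
We have $0\le T\le\Lambda$. By Lemma 3.4(2), the operator norm satisfies $\|T\|\le(2/\varepsilon)e^{-2hk}\le e^{-hk}\le1/2$.

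Weights multiply over connected components. So if the connected admissible sets have total weight $S$, then all admissible sets have total weight at most $e^S-1$. It remains to show that $S=o(1)$, uniformly in $x\ne x'$.

Consider a path with $\ell\ge2$ edges and fixed endpoint positions. The endpoints may coincide. Integrating the product of $T$ over the interior positions gives an inner product of two functions bounded by $\Lambda$, with $\ell-2$ factors $T$ or $T^*$ between them. The integral is therefore at most
$$\Lambda^2\|T\|^{\ell-2}.\tag{3}$$

*Cycles.* There are at most $n^\ell$ cycles of length $\ell$. By (3), the admissible cycles have total weight at most
$$\sum_{\ell>\ell_0}\Lambda^2e^{-hk(\ell-2)}\le2\Lambda^2e^{-3C_1d}=2/\Lambda=o(1).$$

*Other connected sets.* Such a set has $j$ more edges than vertices, for some $1\le j\le D$. It has $i$ vertices of degree at least three, where $1\le i\le2j$. It splits into $i+j\le3j$ paths between those vertices, with disjoint interiors.

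Fix the endpoints of one path, and sum over its length and its interior vertices. By (3), the path contributes a factor of at most
$$\frac1n\Big(\Lambda+\sum_{\ell\ge2}\Lambda^2\|T\|^{\ell-2}\Big)\le\frac{3\Lambda^2}{n}.$$
There are at most $n^i$ choices of the $i$ vertices, and at most $i^2$ choices of endpoints for each path. The total weight is thus at most
$$\sum_{j=1}^D\sum_{i=1}^{2j}n^i\Big(\frac{3i^2\Lambda^2}{n}\Big)^{i+j}\le\sum_{j\ge1}2j\Big(\frac{(12D^2\Lambda^2)^3}{n}\Big)^j=o(1).$$
This proves Part 3. ∎

### 3.4 Proof of Corollary 3.3

Suppose that the error is less than $Kn$ under both distributions. Let $g_e$ be $\hat\iota_e$ with $y_e$ set to $1$. Given all other variables, $y_e=1$ has probability at least $\varepsilon/2$. Hence, under both distributions,
$$\mathbb E\sum_e(g_e-\iota_e)^2\le2Kn/\varepsilon.$$
Consider $\Phi=\sum_e(y_e-\rho)g_e$, a statistic of degree $D$.

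Under $\mathbb Q$, all $\iota_e$ vanish and $\mathbb E\Phi=0$. The coefficient of $\chi_F$ in $\Phi$ is $\sqrt{\rho(1-\rho)}\sum_{e\in F}\widehat{g_e}(F\setminus e)$, a sum of at most $D$ terms. By Cauchy–Schwarz,
$$\operatorname{Var}_{\mathbb Q}\Phi\le D\rho\,\mathbb E_{\mathbb Q}\sum_eg_e^2\le2DKn.$$

Under $\mathbb P$, let $J$ be the expected number of steep edges in $\Gamma$. By step II, $J\ge ne^{(1-11h)k}/5$, so $a^4J\ge ne^{(1-15h)k}/80\ge8Kn/\varepsilon$. By (2) and Cauchy–Schwarz,
$$\mathbb E_{\mathbb P}\Phi=(1-2\rho)\,\mathbb E\sum_{uv\text{ steep}}s_us_vg_{uv}\ge(1-2\rho)\Big(a^2J-\sqrt{2JKn/\varepsilon}\Big)\ge(1-2\rho)\frac{a^2J}{2}\ge Kn.$$
Since $Kn\gg\sqrt{DKn}$, this contradicts Theorem 3.1(3). ∎

## 4. PROOF OF LEMMA 3.4

### 4.1 Proof Overview

We choose many polynomials whose gradients are nearly orthogonal on average. Two gradients may still be parallel on a small set, which could make the operator norm large. The logarithmic Sobolev inequality shows that the Ornstein–Uhlenbeck process leaves such a set too quickly for it to matter. This gives Part 2. Part 1 follows from matching bounds on a moment generating function.

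### 4.2 The Polynomials

Write $d=pq$ and $\theta=(\theta^1,\dots,\theta^p)$ with $\theta^j\in\mathbb R^q$. For a tensor $x\in\{\pm1\}^{[q]^p}$, let
$$H_x(\theta)=q^{-(p-1)/2}\sum_{i_1,\dots,i_p}x_{i_1\dots i_p}\,\theta^1_{i_1}\cdots\theta^p_{i_p}.$$
The monomials are orthonormal, so
$$\mathbb EH_x=0,\qquad\mathbb E\langle\nabla H_x,\nabla H_{x'}\rangle=d\,\langle x,x'\rangle/q^p.\tag{4}$$

**Lemma 4.1** *There are a constant $C_0=C_0(p)$ and a set $\mathcal X$ of at least $\frac14e^{\beta^2q^p/2}$ tensors with two properties. For $x\in\mathcal X$, we have $|\nabla H_x|\le C_0\sqrt d$ and $\|\nabla^2H_x\|\le C_0$ on $\mathcal B$. For distinct $x,x'\in\mathcal X$, we have $|\langle x,x'\rangle|\le\beta q^p$.*

PROOF. Let $\|x\|$ be the maximum of the multilinear form $x$ over $p$-tuples of unit vectors. It is at most twice the maximum of $|x|$ over a product of $1/(2p)$-nets, each of size at most $(1+4p)^q$. For a random $x$, the form exceeds $s$ in absolute value at a fixed tuple with probability at most $2e^{-s^2/2}$. So at least half of all tensors satisfy $\|x\|=O_p(\sqrt q)$.

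For these tensors, on $\mathcal B$,
$$|\nabla H_x|\le p\,q^{-(p-1)/2}\|x\|(2\sqrt d)^{p-1}=O_p(\sqrt d),$$
$$\|\nabla^2H_x\|\le p^2q^{-(p-1)/2}\|x\|(2\sqrt d)^{p-2}=O_p(1).$$
Choose $\mathcal X$ greedily among them. By Hoeffding's inequality, each choice excludes at most a $2e^{-\beta^2q^p/2}$ fraction of all tensors. ∎

Fix $\lambda_0\in(0,1]$ with
$$2\lambda_0^2(1+1/\beta)\le\frac1{16C_0^2},\qquad C_0t\lambda_0\le\frac\beta8 .$$
Put $c_1=t\lambda_0^2$. Given $k\le c_1d$, define $\lambda\le\lambda_0$ by $k=t\lambda^2d$. Let $\Pi$ be the nearest-point projection onto $\mathcal B$, and set
$$f_x=\lambda\,H_x\circ\Pi.$$

### 4.3 A Weighted Norm Bound

In the next lemma, $e^{\pm f}$ denote multiplication operators.

**Lemma 4.2** *Let $H=sH_x+s'H_{x'}$, where $x,x'\in\mathcal X$ and $|s|+|s'|\le2$. Let $f=\lambda H\circ\Pi$. Then*
$$\|e^fP_te^{-f}\|\le2\exp\big((1+\beta)\,t\lambda^2\,\mathbb E|\nabla H|^2\big).$$

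PROOF. The function $f$ is bounded and Lipschitz. For $\psi\in L^2$, put $\psi_u=e^fP_u(e^{-f}\psi)$. For $u>0$, Gaussian integration by parts gives
$$\frac12\frac{\partial}{\partial u}\|\psi_u\|^2=-\mathbb E\langle\nabla(e^f\psi_u),\nabla(e^{-f}\psi_u)\rangle=\mathbb E\big[|\nabla f|^2\psi_u^2\big]-\mathbb E|\nabla\psi_u|^2.$$
The variational formula for entropy gives
$$\mathbb E\big[2|\nabla f|^2\psi_u^2\big]\le\operatorname{Ent}(\psi_u^2)+\|\psi_u\|^2\log\mathbb Ee^{2|\nabla f|^2}.$$
Gross's inequality [Gro75] states that $\operatorname{Ent}(\psi_u^2)\le2\,\mathbb E|\nabla\psi_u|^2$. Therefore
$$\frac{\partial}{\partial u}\|\psi_u\|^2\le\|\psi_u\|^2\log\mathbb Ee^{2|\nabla f|^2},$$
and so
$$\|e^fP_te^{-f}\|\le\big(\mathbb Ee^{2|\nabla f|^2}\big)^{t/2}.\tag{5}$$

Let $U=|\nabla H|\circ\Pi$. Since $\Pi$ is a contraction, $|\nabla f|\le\lambda U$ almost everywhere, and $U$ is $2C_0$-Lipschitz. Since $H$ is homogeneous, $U\le|\nabla H|$.

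Put $Y=\max(U-\mathbb EU,0)$. Gaussian concentration gives $\Pr(Y>u)\le e^{-u^2/(8C_0^2)}$, so $\mathbb Ee^{Y^2/(16C_0^2)}\le2$. Moreover,
$$U^2\le(1+\beta)(\mathbb EU)^2+(1+1/\beta)Y^2.$$
By the choice of $\lambda_0$, we get $\mathbb Ee^{2|\nabla f|^2}\le2\exp(2(1+\beta)\lambda^2\,\mathbb E|\nabla H|^2)$. Substituting into (5) proves the lemma. ∎

**Proof of Lemma 3.4(2).** Let $f=f_x+f_{x'}$. Pointwise,
$$\mathbf 1_{S_x\cap S_{x'}}(\theta,\theta')\le e^{-2\tau}e^{f(\theta)-f(\theta')}.$$
By (4) and Lemma 4.1, $\mathbb E|\nabla(H_x+H_{x'})|^2\le2(1+\beta)d$. The operator norm is monotone on nonnegative kernels. So for $k\ge k_0$, the norm in question is at most
$$2\exp\big(-4(1-h)k+2(1+\beta)^2k\big)\le e^{-2(1-3h)k}.\qquad∎$$

### 4.4 The Probability of a Steep Pair

Fix $x\in\mathcal X$ and write $H=H_x$. For a correlated pair, let $Z=f_x(\theta)-f_x(\theta')$. By Lemma 4.2, for $0\le s\le2$,
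$$\mathbb Ee^{sZ}=\langle1,e^{sf_x}P_te^{-sf_x}1\rangle\le2e^{(1+\beta)s^2k}.\tag{6}$$

**Lemma 4.3** *For large $d$ and $k_0\le k\le c_1d$, we have $\mathbb Ee^Z\ge e^{(1-\beta)k}$.*

PROOF. Consider the tilted law in which $\theta$ is standard Gaussian and
$$\theta'=e^{-t}\zeta+\sqrt{1-e^{-2t}}\,g,\qquad\zeta=\theta-2t\lambda(\nabla H)(\Pi\theta).$$
Write $\mathbb E'$ for expectation under this law. Its relative entropy with respect to the law of a correlated pair is
$$\frac{2t^2\lambda^2\,\mathbb E|(\nabla H)(\Pi\theta)|^2}{e^{2t}-1}\le t\lambda^2d=k.$$
By Jensen's inequality, $\log\mathbb Ee^Z\ge\mathbb E'Z-k$.

We have $|\zeta-\theta|\le2t\lambda C_0\sqrt d\le\sqrt d/2$. Hence $\theta'$ is within $\sqrt d/2$ of a standard Gaussian vector. The events $|\theta|>\frac32\sqrt d$ and $\theta'\notin\mathcal B$ thus have probability $e^{-\Omega(d)}$. All integrands below have second moments polynomial in $d$. So these events change the expectations by $o(1)$, uniformly in $x$ and $\lambda$.

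Since $H$ is multilinear and homogeneous, $\mathbb E'[H(\theta')\mid\theta]=e^{-pt}H(\zeta)$. Together with $\mathbb EH(\theta)=0$, this gives
$$\mathbb E'Z=\lambda e^{-pt}\,\mathbb E[H(\theta)-H(\zeta)]+o(1).$$
When $|\theta|\le\frac32\sqrt d$, the segment from $\theta$ to $\zeta$ lies in $\mathcal B$. Taylor's theorem then gives
$$H(\theta)-H(\zeta)\ge2t\lambda(1-C_0t\lambda)|\nabla H(\theta)|^2.$$
Therefore $\mathbb E'Z\ge2k(1-\beta/4)(1-\beta/8)-o(1)\ge(2-\beta)k$. ∎

**Proof of Lemma 3.4(1).** Let $\tau'=2(1+h)k$, and recall that $h^2=10\beta$. By (6),
$$\mathbb E[e^Z;Z\le\tau]\le e^{h\tau}\,\mathbb Ee^{(1-h)Z}\le2e^{(1-h^2+\beta)k},$$
$$\mathbb E[e^Z;Z>\tau']\le e^{-h\tau'}\,\mathbb Ee^{(1+h)Z}\le2e^{(1-h^2+4\beta)k}.$$
For $k\ge k_0$, these two terms sum to at most $\frac12e^{(1-\beta)k}$. By Lemma 4.3,
$$\Pr(\tau<Z\le\tau')\ge\tfrac12e^{(1-\beta)k-\tau'}=\tfrac12e^{-(1+2h+\beta)k}.$$
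The pair leaves $\mathcal B\times\mathcal B$ with probability at most $2e^{-d/2}\le2e^{-50k}$. So it lies in $S_x$ with probability at least $e^{-(1+3h)k}$ once $k_0$ is large. ∎

## 5. HARDNESS IN THE GENERAL MODEL

**Theorem 5.1** *Assume the UGC and $\mathrm{NP}\ne\mathrm{RP}$. For every constant $C$, no randomized polynomial-time algorithm achieves cost at most $C(\mathrm{OPT}+n)$ with probability $2/3$ against every adversary in the general model.*

We use a theorem of Svensson [Sve13]. Under the UGC, for every $\eta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex digraphs that have a feedback vertex set of size at most $\eta N$ from those in which every feedback vertex set has size at least $N/2$.

The idea is that the adversary can wait for the noise and then build a hard instance around the flipped edges. A Cartesian power makes the gap large compared with the number of vertices.

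PROOF. Fix an integer $L>16C$. Put $R=\lceil2\varepsilon^{-L2^L}\rceil$ and $\eta=1/(LR)$. Let $J$ be an instance of Svensson's problem.

**Reduction.** Form $J'$ by splitting each vertex $v$ into an edge $(v^-,v^+)$ and replacing each edge $(u,v)$ by $(u^+,v^-)$. Let $J^*$ be the $L$-th Cartesian power of $J'$. Its vertices are the $N^*=(2N)^L$ tuples of vertices of $J'$, and each edge changes one coordinate along an edge of $J'$.

Let $G$ be the disjoint union of $N$ copies of $J^*$ and a transitive tournament on $NN^*$ vertices. Then $n=2NN^*$. We relabel $G$ uniformly at random, run the algorithm, and accept if the cost is at most $2Cn$.

**Soundness.** Suppose that every feedback vertex set of $J$ has size at least $N/2$. Mapping each edge of a feedback arc set of $J'$ to the vertex of $J$ underlying its head gives a feedback vertex set. So $\mathrm{OPT}(J')\ge N/2$. The graph $J^*$ is an edge-disjoint union of $L(2N)^{L-1}$ copies of $J'$. Hence $\mathrm{OPT}(G)\ge Ln/8>2Cn$, and we reject.

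**Completeness.** Suppose that $J$ has a feedback vertex set of size at most $\eta N$. Then $J'$ has an ordering with at most $\eta N$ backward edges, all of the form $(v^-,v^+)$. Order $J^*$ lexicographically. Its backward edges form vertex-disjoint cubes of dimension at most $L$. These cubes cover at most $L\eta N^*$ vertices and contain at most $L\eta N^*/2$ edges. In particular, $\mathrm{OPT}(G)\le n$.

We describe an adversary who w.h.p. produces a graph isomorphic to $G$. She replaces each covered vertex of $J^*$ by a cloud of $RN$ vertices, and each other vertex by a cloud of $N$ vertices. This uses at most $L\eta N^*\cdot RN+NN^*=n$ vertices, and she pads to exactly $n$. The ordering $\pi$ lists the clouds in lexicographic order, followed by the padding. For each cube, $E_0$ contains $RN$ vertex-disjoint copies of it on the corresponding clouds, with all edges directed forward.

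Each copy lies entirely in $E_R$ with probability at least $2/R$. By the Chernoff bound, with probability at least $1-N^*e^{-N/4}=1-o(1)$, every cube has $N$ such copies. In that case she proceeds as follows.

1. For each cube, she reverses $N$ such copies and numbers them $1,\dots,N$. Their vertices inherit these numbers. She also numbers the vertices of each uncovered cloud $1,\dots,N$.
2. She completes the vertices numbered $i$ to a copy of $J^*$. All the missing edges are forward.
3. She completes the $NN^*$ unnumbered vertices to a transitive tournament consistent with $\pi$. It contains every unused edge of $E_0$.

The result is allowed in the general model and is isomorphic to $G$. If she names the vertices at random at the start, it is a uniformly random relabeling of $G$. So we accept with probability at least $2/3-o(1)$. This places an NP-hard problem in RP. ∎
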